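# Sharp Thresholds for Amortized Inference Regularization under Langevin and Metropolis Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu et al. proposed regularizing a variational autoencoder (VAE) through its encoder alone, and conjectured that Monte Carlo refinement of the encoder weakens this effect. We determine when the protection is lost for Bernoulli VAEs with an unrestricted decoder, a denoising or Lipschitz encoder, and Crank–Nicolson Langevin refinement with clipped gradients. The encoder and the sampler combine into one explicit number $R$, whose critical value for $n$ samples is $\sqrt{2\ln n}$. Below this value, for every data distribution, the training objective certifies the test log-likelihood of the slightly smoothed model. Above it, on nearly orthogonal data with a constant pixel, the objective rewards memorization. With a Metropolis correction and sufficiently many steps, every near-optimal model is then close to the empirical distribution. Both statements need a margin, which is of lower order when the step size is fixed and the data dimension is $n^{o(1)}$. Without the correction, the guarantee is uniform in the number of steps. Without clipping, one sufficiently small Langevin step cancels the regularization on every dataset of distinct points.

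## 1 Introduction

A VAE with a sufficiently flexible decoder can approximate the empirical distribution of its training set, and maximum likelihood asks it to do so [2]. Shu et al. [1] observed that a smooth encoder can keep the generative model from overfitting. They called this *amortized inference regularization* (AIR), implemented it by input noise and by weight normalization, and proved that importance sampling weakens the resulting penalty. Their evidence for better test log-likelihood was experimental. They closed by conjecturing that Markov chain refinement of the encoder [3] also weakens AIR.

This leaves two questions. When does restricting inference guarantee generalization of the generative model? How much Monte Carlo computation removes the guarantee? We answer both for binary data in dimension $d$, in the infinite-capacity setting of [1]. Suppose the sampler makes $T$ Crank–Nicolson steps with correlation $\rho$ and clips gradients at norm $G$. Put $\tau=(1+\rho)/(1-\rho)$. The deciding quantity $R$ is the following.

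| | Encoder noise $\sigma$ | $H$-Lipschitz encoder |
|---|---|---|
| Unadjusted chain | $\sqrt{d/\sigma^2+G^2}$ | $H\sqrt d+G$ |
| Metropolis-adjusted chain | $\sqrt{d/\sigma^2+(G+\sqrt{2\tau\ln T})^2}$ | $H\sqrt d+G+\sqrt{2\tau\ln T}$ |

We prove a distribution-free guarantee when $R$ is below $\sqrt{2\ln n}$ by an explicit margin. In all four cases we prove a converse for nearly orthogonal data with a constant pixel. The two sides match, including the leading constant, for fixed $\rho$, $d=n^{o(1)}$ and sufficiently long chains.

The closest guarantees concern reconstruction loss and Wasserstein error. They include PAC-Bayesian bounds [4, 5] and the decoder-independent bound of Futami and Fujisawa [6] for a finite codebook. In our setting the latent space is continuous, the criterion is log-likelihood, and the unrestricted decoder takes part in inference through the sampler. Overfitting of the encoder itself is studied in [7]. Harel et al. [8] give time-uniform bounds for Markov processes over model parameters, whereas our chains run over the latent variable of one observation.

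## 2 Background and Notation

### 2.1 Infinite-Capacity Decoders

The data $x^{(1)},\dots,x^{(n)}$ lie in $\{-1,1\}^d$, with $d\ge2$ and $n\ge3$, and have empirical distribution $\hat p$. The prior $\gamma$ is the standard Gaussian on $\mathbb R^m$, for any finite $m$. A decoder is any measurable logit map $g:\mathbb R^m\to\mathbb R^d$, and

$$\ln p_\theta(x\mid z)=\sum_l\big(g_l(z)x_l-\ln 2\cosh g_l(z)\big),\qquad p_\theta(x)=\int p_\theta(x\mid z)\,d\gamma(z).$$

Throughout, $\varepsilon\in(0,1/2]$, and $C$ denotes a sufficiently large absolute constant.

### 2.2 Regularized Amortization Families

An encoder receives an input $y$ and returns $z=F(y,e)$ with $e\sim\gamma$. We assume that $z$ has a density $q(z\mid y)$. We consider two families, each with a signal strength $s$ and a function $R$.

- **Denoising** [9, 1]. Here $y=x/\sigma+\zeta$ with $\zeta\sim N(0,I_d)$, and $F$ is any measurable map. Put $s=\sqrt d/\sigma$ and $R(A)=\sqrt{s^2+A^2}$.
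- **Lipschitz.** Here $y=x$ and $F(x,e)=\mu(x)+e$, where $\mu:\mathbb R^d\to\mathbb R^m$ is $H$-Lipschitz. This is a fixed-variance idealization of weight normalization. Put $s=H\sqrt d$ and $R(A)=s+A$.

Both families contain the *prior encoder* $F(y,e)=e$, which ignores its input.

### 2.3 Monte Carlo Refinement

As in [10], the chain runs on the encoder's noise variable. Its target is $\pi\propto w\gamma$, where

$$w(e)=\frac{p_\theta(x\mid z)\gamma(z)}{q(z\mid y)},\qquad z=F(y,e).$$

Fix $\rho\in[0,1)$, and let $\delta=\sqrt{1-\rho^2}$ and $\tau=(1+\rho)/(1-\rho)$. Starting from $e_0\sim\gamma$, the chain makes $T\ge1$ Crank–Nicolson Langevin proposals [11],

$$e^*=\rho e+(1-\rho)b+\delta\xi,\qquad \xi\sim\gamma. \tag{1}$$

The drift $b$ is $\nabla\ln w(e)$ clipped to norm $G$, as in [12], and is zero where the gradient does not exist. The *unadjusted* chain accepts every proposal. The *adjusted* chain applies the Metropolis–Hastings rule for $\pi$.

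Let $\nu$ be the law of $e_T$ given $(x,y)$, and let $q_T$ be the law of $F(y,e_T)$. The training objective is the evidence lower bound (ELBO) of the refined encoder:

$$\hat{\mathcal L}=\mathbb E_{\hat p}\,\mathcal L(x),\qquad \mathcal L(x)=\mathbb E_y\big[\mathbb E_{q_T}\ln p_\theta(x\mid z)-\mathrm{KL}(q_T\|\gamma)\big]\le\ln p_\theta(x).$$

By data processing, it dominates the auxiliary-variable bounds built on the same chain [13, 14]. Our generalization guarantees therefore cover those bounds too. If the training points are distinct, then

$$\hat{\mathcal L}\le-\ln n-\mathrm{KL}(\hat p\|p_\theta). \tag{2}$$

An objective near $-\ln n$ thus forces the model to reproduce the training set.

## 3 Amortized Inference Regularization under Unadjusted Refinement

### 3.1 Confined Inference Generalizes

A memorizing decoder reserves latent mass about $1/n$ for each training point. It benefits only if inference can find such small sets.

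**Definition 1.** A refinement is *$(A,\lambda)$-confined* if, for every model and every $(x,y)$, $\gamma(S)\le e^{-A^2/2}$ implies $\nu(S)\le\lambda$.

**Proposition 1.** *There is an absolute $c_0>0$ with the following property. Let the refinement be $(A,\lambda)$-confined with $\lambda=(c_0\varepsilon/d)^2$, and suppose*

$$\sqrt{2\ln n}\ge R(A)+C\sqrt{\ln(d/\varepsilon)}.$$

*If the data are i.i.d. from any distribution $p^*$, then with probability at least $1-\varepsilon$,*

$$\mathbb E_{p^*}\ln\big(p_\theta(x)+\varepsilon2^{-d}\big)\ge\hat{\mathcal L}-\varepsilon \tag{3}$$

*simultaneously for all latent dimensions, all decoders and all encoders in the family.*

The proof compares the objective with random mixtures of roughly $e^{R(A)^2/2}$ product distributions. Its truncation step follows the analysis of importance sampling by Chatterjee and Diaconis [15].

### 3.2 Clipping Preserves the Regularization at Every Chain Length

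**Lemma 1.** *For every $T$, $\rho$ and $\lambda\in(0,1)$, the unadjusted chain is $(G+\sqrt{2\ln(1/\lambda)},\lambda)$-confined.*

The proof alternates hypercontractivity [16] with Wang's Harnack inequality [17]. Related recursions appear in hidden-state privacy analysis [18]. For the converse we need a condition on the data.

**Definition 2.** A dataset is *$\kappa$-incoherent* if its first pixel always equals $1$ and $|\langle x^{(i)},x^{(j)}\rangle|\le\kappa d$ for all $i\ne j$.

If the other pixels are uniformly random, this holds with high probability for $\kappa=O(\sqrt{\ln n/d})$.

**Theorem 1.** *Consider the unadjusted chain and either encoder family.*

*(a) If $\sqrt{2\ln n}\ge R(G)+C\sqrt{\ln(d/\varepsilon)}$, the conclusion of Proposition 1 holds, whatever $T$ and $\rho$ are.*

*(b) If the dataset is $\kappa$-incoherent with $\kappa\le1/(2\sqrt{\ln n})$, and $R((1-\rho^T)G)\ge\sqrt{2\ln n}+C\sqrt{\ln d}$, then $\sup\hat{\mathcal L}\ge-C\ln(nd)$.*

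The left side of (3) is at most $\varepsilon$ minus the entropy of $p^*$. When that entropy is of order $d\gg\ln n$, part (b) therefore gives a generalization gap of order $d$. The two parts meet once $\rho^T$ is small and $\ln d=o(\ln n)$. Refinement does attenuate AIR, but the attenuation saturates at a level set by $G$.

### 3.3 What Happens without Clipping?

**Theorem 2.** *Fix any $n$ distinct training points and any $\varepsilon$. For all $\rho$ sufficiently close to $1$, some decoder with latent dimension one attains $\hat{\mathcal L}\ge-\ln n-\varepsilon$ using the prior encoder and a single unclipped, unadjusted step.*

By (2), every $\varepsilon$-maximizer then satisfies $\mathrm{KL}(\hat p\|p_\theta)\le2\varepsilon$. This holds for every amortization family that contains the prior encoder.

The reason is that a flexible function can have nearly unrelated values and derivatives, as in Alberti's Lusin theorem for gradients [19]. The decoder stores the data in its values and an unregularized encoder in its derivatives.

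## 4 Amortized Inference Regularization under Metropolis-Adjusted Refinement

### 4.1 Accept–Reject Decisions Attenuate the Regularization

Acceptance decisions give the data a second way to influence the latent variable, and clipping does not restrict it.

**Lemma 2.** *Let a procedure draw $e_0\sim\gamma$, make $T$ proposals of the form (1), and return one of the $T+1$ points. Each proposal may start from any earlier point and use any drift of norm at most $G$. All choices may depend on $(x,y)$, the model and the past. For $\lambda\in(0,1)$, the procedure is $(A,\lambda)$-confined with*

$$A=G+\sqrt\tau\,\big(3+\sqrt{2\ln(T/\lambda)}\big).$$

This lemma is an application of Gaussian small-set expansion. Hitting-time bounds for Crank–Nicolson chains on particular posteriors appear in [20]. The main work in the next theorem is the converse, where one decoder must guide the chain to the correct posterior for all $n$ training points while wasting almost no prior mass.

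**Theorem 3.** *Consider the adjusted chain and either encoder family. Put $M=\tau d/\varepsilon$ and $R=R(G+\sqrt{2\tau\ln T})$.*

*(a) If $\sqrt{2\ln n}\ge R+C\sqrt{\tau\ln M}$, the conclusion of Proposition 1 holds. It also holds for every procedure in Lemma 2.*

*(b) Suppose $R\ge\sqrt{2\ln n}+C\sqrt{\tau\ln M}$ and $n,T\ge M^C$. Suppose the dataset is $\kappa$-incoherent with $\kappa\le\varepsilon^2/(C\ln M\ln n)$. Then $\sup\hat{\mathcal L}\ge-\ln n-\varepsilon$, so every $\varepsilon$-maximizer satisfies $\mathrm{KL}(\hat p\|p_\theta)\le2\varepsilon$.*

*For $\rho=G=0$, both parts also hold for the importance-weighted objective [22] with $T$ samples.*

Write $A=G+\sqrt{2\tau\ln T}$. To leading order, the largest safe signal strength is $\sqrt{2\ln n-A^2}$ for denoising and $\sqrt{2\ln n}-A$ for a Lipschitz encoder. Denoising is thus more resistant to refinement. With $k\ll n$ importance samples, the critical noise level is $\sigma^2\approx d/(2\ln(n/k))$. It increases with $k$, in qualitative agreement with the tuned values in [1].

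### 4.2 Which Model Is Learned?

**Corollary 1.** *Fix $\rho$ and $c>0$. Let $n\to\infty$ with $(\ln n)^4\le d=n^{o(1)}$ and $T\ge n^c$. Suppose $R/\sqrt{2\ln n}\to r$, with $R$ as in Theorem 3. Let the data be i.i.d. from a mixture $p^*$ of $n^{o(1)}$ product distributions, each with first pixel $1$ and a mean vector of norm at most $\sqrt d/\ln n$. Then every sequence of $o(1)$-maximizers of the adjusted objective satisfies, in probability,*

$$\mathrm{TV}(p_\theta,p^*)\to\begin{cases}0,&r<1,\\1,&r>1.\end{cases}$$

*In the second case, $\mathrm{KL}(\hat p\|p_\theta)\to0$ in probability.*

The decoder class is the same in both cases. The inference procedure alone decides whether the optimum is the population or the training set.

## 5 Conclusion

For the samplers studied here, the attenuation conjectured in [1] occurs in three forms. It saturates under clipped unadjusted Langevin refinement. It keeps growing with the chain length under a Metropolis correction. It can be complete after one unclipped step.

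These results concern global optima at infinite capacity. The converses use discontinuous, piecewise smooth decoders and, for denoising, non-Gaussian encoders. Apart from the importance-weighted case, they concern the exact ELBO of the refined encoder. The polynomial factors are large, so the thresholds are asymptotic and are not numerical predictions for MNIST. We do not treat training dynamics or Hamiltonian Monte Carlo with several leapfrog steps.

## A Proofs

**Remark.** Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. For $r\ge0$ we have $\varphi(r+1)\le\bar\Phi(r)\le\frac12e^{-r^2/2}$. Let $Pf(e)=\mathbb Ef(\rho e+\delta\xi)$, $v_x=x/\sqrt d$ and $v_i=v_{x^{(i)}}$. We use three facts.

- **Hypercontractivity** [16]. If $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$, then $\|Pf\|_{L^q(\gamma)}\le\|f\|_{L^p(\gamma)}$.
- **Gaussian shifts** (Neyman–Pearson). If a Gaussian gives a set mass at most $\bar\Phi(r)$, then after a shift of Mahalanobis length at most $k$ it gives the set mass at most $\bar\Phi(r-k)$. The drift in (1) is a shift of length at most $G/\sqrt\tau$.
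- **The constant pixel.** An affine function on the face $\{x_1=1\}$ whose exponential sums to less than $1$ is the restriction of a Bernoulli log-likelihood. Its slopes give the other logits, and the first logit absorbs the missing mass.

### A.1 Proof of Proposition 1

**Part 1: a reference measure independent of $x$.** Let $\ell=\sqrt{2\ln(1/\lambda)}\ge2$ and $N=\exp((R(A)+\ell)^2/2)$. We construct probability measures $Q_x\ll Q_0$, with densities $h_x$, and functions $a_x$ such that

$$\mathcal L(x)=\mathbb E_{Q_x}\ln\frac{a_x}{h_x},\qquad\int a_x\,dQ_0\le p_\theta(x),\qquad Q_x(h_x>N)\le2\lambda. \tag{4}$$

At each point of the sample space, $\ln a_x$ will be affine in $x$.

For denoising, let $Q_x$ be the law of $(y,F(y,e_T))$, and let $Q_0=\gamma(dy)\,q(dz\mid y)$. Put

$$k_x(y)=e^{\langle x,y\rangle/\sigma-s^2/2},\qquad a_x=k_x(y)\frac{p_\theta(x\mid z)\gamma(z)}{q(z\mid y)}.$$

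Then $h_x=k_x\,q_T/q$. By Markov's inequality and confinement, $q_T/q>e^{A^2/2}$ has $Q_x$-probability at most $\lambda$. Under $Q_x$, $\ln k_x\sim N(s^2/2,s^2)$, so it exceeds $s^2/2+s\ell$ with probability at most $\lambda$. This gives (4).

For a Lipschitz encoder, take $Q_x=q_T$, $Q_0=N(\mu(0),I)$ and $a_x=p_\theta(x\mid z)\,d\gamma/dQ_0$. The set $\{h_x>N\}$ has $Q_0$-mass at most $1/N\le\bar\Phi(s+A)$. Since $|\mu(x)-\mu(0)|\le s$, its mass under $q(\cdot\mid x)$ is at most $\bar\Phi(A)$. Confinement again gives (4).

**Part 2: comparison with a finite mixture.** Put $\omega=\varepsilon2^{-d}$ and

$$\Lambda(t)=\ln\big(1+\min(t,1/\lambda)/\omega\big).$$

This function is concave and nondecreasing, with $\Lambda(0)=0$ and maximum $B=\ln(1+1/(\lambda\omega))$. Let $r=a_x/h_x$. Since $\ln r\le\ln\omega+\Lambda(r)+\lambda r$ and $\mathbb E_{Q_x}r\le1$,

$$\mathcal L(x)\le\ln\omega+\mathbb E_{Q_x}\Lambda(r)+\lambda.$$

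Draw $u_1,\dots,u_K$ independently from $Q_0$, with $K=\lceil N/\lambda^2\rceil$, and let $f(x)=K^{-1}\sum_ja_x(u_j)$. Set

$$c_j=K^{-1}h_x(u_j)\mathbf 1\{h_x(u_j)\le N\},\qquad W=\sum_jc_j.$$

Then $f(x)\ge\sum_jc_jr(u_j)$, and concavity gives

$$\Lambda(f(x))\ge\frac{\sum_jc_j\Lambda(r(u_j))}{\max(1,W)}\ge\sum_jc_j\Lambda(r(u_j))-B(W-1)_+.$$

We have $\mathbb EW\le1$ and $\operatorname{Var}W\le N/K\le\lambda^2$. Taking expectations and using (4),

$$\mathcal L(x)\le\ln\omega+\mathbb E\Lambda(f(x))+\lambda+3\lambda B. \tag{5}$$

Jensen's inequality also gives

$$\ln\omega+\mathbb E\Lambda(f(x))\le\ln(p_\theta(x)+\omega). \tag{6}$$

**Part 3: uniform convergence.** Every realization of $f$ is a sum of $K$ exponentials of affine functions. Round each summand down to the grid

$$\{0\}\cup\{e^{-\lambda i}/\lambda:0\le i\le I\},\qquad I=\big\lceil\lambda^{-1}\ln(K/(\lambda^2\omega))\big\rceil.$$

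The rounded sum $f^\circ$ satisfies $\min(f,1/\lambda)\le e^\lambda\min(f^\circ,1/\lambda)+\lambda\omega$. Hence $0\le\Lambda(f)-\Lambda(f^\circ)\le\lambda$.

Affine functions have pseudo-dimension $d+1$. By Sauer's lemma there are at most $(2^d(I+1)+1)^{K(d+1)}$ rounded sums. Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon$,

$$\mathbb E_{\hat p}\Lambda(f)\le\mathbb E_{p^*}\Lambda(f)+\lambda+\varepsilon/2\quad\text{for all such }f, \tag{7}$$

provided $n\ge(d/\varepsilon)^{O(1)}N(1+\ln N)$. The hypothesis on $n$ ensures this.

The event (7) does not refer to a model, so we may average it over the draws from any $Q_0$, including one fitted to the data. Combining (5)–(7) proves (3) with error $2\lambda+3\lambda B+\varepsilon/2$. This is at most $\varepsilon$ for small $c_0$. ∎

### A.2 Proof of Lemma 1

We show by induction on $t$ that, for all $p>1$ and $f\ge0$,

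$$\mathbb Ef(e_t)\le e^{G^2/(2(p-1))}\|f\|_p. \tag{8}$$

This is clear at $t=0$. For any $r>1$, a Gaussian change of measure and Hölder's inequality give

$$\mathbb E[f(e_{t+1})\mid e_t]\le e^{G^2/(2\tau(r-1))}(Pf^r)^{1/r}(e_t).$$

If $\rho=0$, take $r=p$. Otherwise take $r=1+(p-1)/(1+\rho)$ and apply the induction hypothesis with exponent $q=1+(p-1)/\rho$. Since $(p-r)/(q-r)=\rho^2$, hypercontractivity gives $\|(Pf^r)^{1/r}\|_q\le\|f\|_p$. Moreover,

$$\frac1{q-1}+\frac1{\tau(r-1)}=\frac{\rho+(1-\rho)}{p-1}.$$

This proves (8).

For $G>0$, apply (8) to $\mathbf 1_S$, where $\gamma(S)\le e^{-(G+\ell)^2/2}$, with $p=(G+\ell)/\ell$. The result is $\nu(S)\le e^{-\ell^2/2}$. Take $\ell=\sqrt{2\ln(1/\lambda)}$. For $G=0$ we have $\nu=\gamma$. ∎

### A.3 Proof of Theorem 1

Part (a) follows from Proposition 1 and Lemma 1. For part (b), put

$$\ell=2\sqrt{\ln d},\qquad r_0=\frac{\sqrt{2\ln n}+2\ell}{1-\kappa}\le\sqrt{2\ln n}+10\sqrt{\ln d}.$$

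Suppose $Y\sim N(rv_i,I_d)$ with $r\ge r_0$. Comparing each $\langle Y,v_j\rangle$ with $r-\ell$ shows that the maximizing index is $i$, except with probability at most

$$\bar\Phi(\ell)+n\bar\Phi(\sqrt{2\ln n}+\ell)\le d^{-2}.$$

Let $A'=\min((1-\rho^T)G,r_0)$ and $c=A'/(1-\rho^T)\le G$. On the face $\{x_1=1\}$, use the decoder

$$\ln p_\theta(x\mid z)=-1-\ln(2d)\,d_{\rm Ham}(x,x^{(j(z))})+\sum_{l=1}^dx_l\psi(z_l).$$

Here $\psi$ is a sawtooth with constant slope between its jumps and $|\psi|\le1/(4d)$. The total mass on the face is at most $e^{-1/4}$, so the decoder is valid. It remains to choose $j(z)$, the slope and the encoder.

**Part 1: Lipschitz encoders.** Take $m=d$, $s'=r_0-A'\le s$ and $\mu(x)=s'v_x$. Let $j(z)$ maximize $\langle z,v_j\rangle$, and give $\psi$ slope $(c+s')/\sqrt d$. Then $\nabla\ln w=cv_x$ almost everywhere. For $x=x^{(i)}$ we obtain $q_T=N(r_0v_i,I)$, so $\mathrm{KL}(q_T\|\gamma)=r_0^2/2$.

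**Part 2: denoising encoders.** Add a latent coordinate $z_0$. Divide its axis into $n$ intervals of equal Gaussian mass, and let $j(z)$ be the index of the interval containing $z_0$.

Write $e=(e^\circ,e')\in\mathbb R\times\mathbb R^d$. The encoder keeps $e'$ and computes the maximizer $j$ of $\langle sy+A'e',v_j\rangle$. It then transports $e^\circ$ to a standard Gaussian conditioned on interval $j$. Thus $w=p_\theta(x\mid z)/n$.

With slope $c/\sqrt d$, the drift is $(0,cv_x)$ almost everywhere. For $x=x^{(i)}$, therefore, $e_T'\sim N(A'v_i,I)$ independently of $y$, and

$$(sy+A'e_T')/R(A')\sim N(R(A')v_i,I),\qquad R(A')\ge r_0.$$

Also $\mathrm{KL}(q_T\|\gamma)=\ln n+A'^2/2$.

In both parts $j(z)=i$ with probability at least $1-d^{-2}$, so the expected reconstruction loss is $O(1)$. Hence $\mathcal L(x^{(i)})\ge-\ln n-r_0^2/2-O(1)$. ∎

### A.4 Proof of Theorem 2

**Part 1: construction.** Let $t(x)=\sum_l2^lx_l$. The intervals $[t(x^{(j)}),t(x^{(j)})+1]$ are disjoint. Call their union $E$.

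Fix a small $\eta>0$. By Vitali's covering theorem, finitely many disjoint copies $b+hE$ cover all but $\eta$ of the Gaussian mass. We may take them so small that $\varphi$ varies by a factor at most $e^\eta$ on the convex hull of each. Let $B_j$ be the union of their $j$th intervals.

Outside these copies, set all logits to zero. On the $j$th interval of a copy with scale $h$, set

$$g_l(z)=x_l^{(j)}\ln\frac1{1-\rho}+\psi_l(z),$$

where $\psi_l$ is a sawtooth with values in $[0,1]$ and slope $\rho h2^l/(1-\rho)$.

For $x=x^{(i)}$, the Langevin step is $\rho S(z)+\delta\xi$. The map $S$ is the identity outside the copies. On each interval,

$$S(z)=z+h\sum_l2^l\big(x^{(i)}_l-\tanh g_l(z)\big).$$

Let $\rho\to1$, with the data and the copies fixed. On each interval, $S'=1-O(1-\rho)$ and the jumps of $S$ are upward. Moreover, $S$ is within $O((1-\rho)^2)$ of the translation from the $j$th interval onto the $i$th.

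**Part 2: the objective.** Split the law of $S(z)$, for $z\sim\gamma$, into three pieces, with densities taken relative to $\gamma$.

- Points sent to the $i$th interval of their own copy have density at most $ne^{\eta+o(1)}$.
- Points starting outside the copies have mass at most $\eta$ and density at most $1$.
- The remaining points have mass $o(1)$ and bounded density.

The Gaussian step preserves $\gamma$. Convexity of relative entropy and data processing therefore give

$$\mathrm{KL}(q_1\|\gamma)\le\ln n+C\eta\ln(1/\eta)+o(1).$$

There are finitely many interval endpoints, so the final point lies in some $B_j$ with $j\ne i$ with probability $O(\delta)$. The reconstruction loss there is $O(\ln(1/\delta))$. The loss is $o(1)$ on $B_i$. Outside the copies it is $d\ln2$, and this event has probability at most $\eta+o(1)$. Thus

$$\mathcal L(x^{(i)})\ge-\ln n-C\eta\ln(1/\eta)-\eta d\ln2-o(1).$$

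Choose $\eta$ small and then $\rho$ close to $1$. ∎

### A.5 Proof of Lemma 2

Put $t=\sqrt{2\ln(T/\lambda)}$, $\eta=\bar\Phi(t+G/\sqrt\tau)$ and $p=(\eta/2)^\tau$. The Gaussian tail bound gives $e^{-A^2/2}\le p/2$. Given $S_0$ with $\gamma(S_0)\le p/2$, define increasing sets

$$S_{j+1}=S_0\cup\{P\mathbf 1_{S_j}>\eta\}.$$

Suppose $\gamma(S_j)\le p$. If $\rho>0$, hypercontractivity from $L^{1+\rho}$ to $L^{1+1/\rho}$ gives

$$\gamma(P\mathbf 1_{S_j}>\eta)\le\eta^{-1-1/\rho}p^{1/\rho}=2^{-1-1/\rho}p\le p/2.$$

If $\rho=0$, this set is empty. By induction, $S=\bigcup_jS_j$ has mass at most $p\le\eta$, and $P\mathbf 1_S\le\eta$ outside $S$.

By the shift inequality, a proposal made from outside $S$ enters $S$ with probability at most $\bar\Phi(t)$. Considering the first point that lies in $S$ gives $\nu(S_0)\le(T+1)\bar\Phi(t)\le\lambda$. ∎

### A.6 Three Lemmas on the Adjusted Chain

**Lemma 3.** *Fix $(x,y)$. Let $Z=\int w\,d\gamma$, suppose $\int w^{-1}d\gamma\le e^V$, and put $t=\mathrm{TV}(\nu,\pi)$. The ELBO of $q_T$ is at least*

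$$\max\big\{-V,\ \ln Z-t(1+V+\ln(1/t))\big\}.$$

*Proof.* By data processing, the ELBO is at least $\mathbb E_\nu\ln w-\mathrm{KL}(\nu\|\gamma)=\ln Z-\mathrm{KL}(\nu\|\pi)$. Let $f=d\nu/d\pi$. Since the kernel preserves $\pi$,

$$\int f^2d\pi\le\int(d\gamma/d\pi)^2d\pi\le Ze^V.$$

The first bound follows from $\mathrm{KL}(\nu\|\pi)\le\ln\int f^2d\pi$. For the second, use $f\ln f\le(f-1)_+(1+\ln f)$, Jensen's inequality under $(f-1)_+d\pi/t$, and $Z\le1$. ∎

Next we make one coordinate act as a source of nearly independent labels. Write $e=(e^\circ,e')$. For any $\vartheta>0$, there is a piecewise continuous function $U(e^\circ)$ that is uniform on $[0,1)$ under $N(0,1)$ and has density at most $1+\vartheta$ under every Gaussian of variance $\delta^2$. To obtain it, compose the fractional part of $ke^\circ$ with its distribution function under $N(0,1)$. Poisson summation gives the density bound for large $k$.

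The *ideal chain* is the chain on $(U,e')$ that draws a fresh uniform label at each proposal.

**Lemma 4.** *Suppose $w$ depends only on $(U,e')$ and its $e^\circ$-derivative vanishes almost everywhere. At time $t$, let $f_t$ be the density of the adjusted chain relative to $\gamma$, and let $\bar f_t$ be the density of the ideal chain relative to its initial law. Then $f_t(e)\le(1+\vartheta)^t\bar f_t(U,e')$. In particular, the two densities define laws within total variation $(1+\vartheta)^t-1$.*

*Proof.* Acceptance depends only on the two labels and the two values of $e'$. The rejection probability is therefore at most $1+\vartheta$ times its ideal value. For the density of accepted moves, reversibility turns the integral over the previous $e^\circ$ into an expectation under $N(\rho e^{\circ*},\delta^2)$. This also costs at most a factor $1+\vartheta$. Induct on $t$. ∎

For the next lemma, let $\varepsilon$ be below a small absolute constant, so that $M=\tau d/\varepsilon$ is large. Set

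$$\lambda=M^{-5},\qquad\Delta=M^{-8},\qquad\alpha_0=M^{-21},\qquad\alpha=\frac{1-2\varepsilon}{(1+\varepsilon)M^8}.$$

Let $e'\in\mathbb R^d$ and $u=\langle e',v\rangle$ for a unit vector $v$. Fix $a\in[\sqrt{52\ln M},3\sqrt d]$. Put $\beta=a+\delta$ if $G\ge a+\delta$, and $\beta=3a$ otherwise.

Call a label *flat* if $U<\varepsilon$, and *ramp* if $\varepsilon\le U<\varepsilon+\alpha_0$. Given measurably chosen intervals $I(e')\subset[2\varepsilon,1)$ of length $\alpha$, define

$$B^+=\{a-\Delta\le u\le a,\ U\in I(e')\}.$$

Let $B\subset B^+$ be determined by $(U,e')$ and satisfy $\gamma(B)\ge(1-2\lambda)\gamma(B^+)$.

**Lemma 5.** *Let $w$ be as in Lemma 4, with $|\nabla\ln w|\le9\sqrt d$ almost everywhere and $\mathrm{TV}(\pi,\gamma(\cdot\mid B))=O(\lambda)$. Suppose that on $\{|e'|\le M\}$,*

$$\ln w\ \begin{cases}\ge-M^2/2&\text{on }B,\\=\beta u-M^2&\text{at ramp labels},\\=-2M^2&\text{at flat labels},\\\le-5M^2/2&\text{elsewhere}.\end{cases}$$

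*Put $T_0=\lceil M^{30}\exp(\frac12(2+(a-G)_+/\sqrt\tau)^2)\rceil$. If $(1+\vartheta)^{T_0}\le1+\lambda$, then $\mathrm{TV}(\nu,\pi)=O(\lambda)$ for every $T\ge T_0$.*

*Proof.* Distance to $\pi$ is nonincreasing. By Lemma 4, it suffices to treat the ideal chain at time $T_0$. The flat region will erase the initial state, and the ramp will carry the chain to $B$.

**Part 1: the four levels are ordered.** We have $\ln T_0=O(d+\ln M)$. With probability $1-O(\lambda)$, the initial $e'$ and all its noise vectors have norm at most some $r=O(\sqrt{d+\ln M})$. By induction, all states and proposals then satisfy $|e'|\le9\sqrt d+\sqrt\tau\,r\le M$.

On this ball, the log Metropolis–Hastings ratio is $\ln w(e^*)-\ln w(e)+O(M^{3/2})$. The four displayed levels are separated by at least $M^2/3$. Up to a further probability $T_0e^{-M^2/4}\le\lambda$, every proposal to a higher level is accepted and every proposal to a lower level is rejected.

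**Part 2: burn-in.** During the first $M^3$ steps, a ramp label or a label in $I(e')$ appears with probability $O(\lambda)$. At least $M^2/2$ flat labels appear with probability $1-O(\lambda)$.

After the first flat label, each further one causes a zero-drift Gaussian update. After $J$ such updates, the law of $e'$ is $N(\rho^Je'_{\rm in},(1-\rho^{2J})I)$, where $|e'_{\rm in}|\le M$ and $\rho^J\le e^{-M/3}$. At a cost of $O(\lambda)$, we may therefore restart from a flat state with $e'\sim N(0,I)$.

**Part 3: reaching $B^+$.** Put $c=\min(\beta,G)$. Define an auxiliary chain that accepts flat proposals, with zero drift, until it accepts the first ramp proposal. Afterwards it uses drift $cv$ and accepts only ramp proposals, with probability $\min(1,e^{(\beta-c)(u^*-u)})$. This is the Metropolis–Hastings rule on the ramp, because the proposal with drift $cv$ is reversible for $N(cv,I)$. By Part 1, the auxiliary and ideal chains agree until the first proposal in $B^+$, except with probability $O(\lambda)$.

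Let $t_1$ be the first time that the auxiliary chain is at a ramp state with $u>a$. At a ramp state with $u\le a$, the proposed increment has density $h$ of $N(-(1-\rho)(u-c),\delta^2)$. The expected change of $u$ is

$$\alpha_0\int_0^\infty t\,h(t)(1-e^{-\chi t})\,dt,\qquad\chi=\beta-c-\frac{2(u-c)}{1+\rho}.$$

Both choices of $\beta$ give $\chi\ge\delta$. Restricting the integral to $t\ge\delta$ bounds this drift below by

$$\tfrac12\alpha_0\delta^3\,\bar\Phi\big(1+(a-G)_+/\sqrt\tau\big).$$

The ramp is entered after expected time $1/\alpha_0$, with $u\sim N(0,1)$. From any state with $u\le a$, the proposal $u^*$ has mean at most $a+\delta$. The conditional mean of $u$ on crossing $a$ is thus at most $a+2$. Optional stopping and $\delta^2\ge1/\tau$ give $\mathbb Et_1\le M^{-6}T_0$. Hence $t_1\le T_0-M^3$ with probability $1-O(\lambda)$.

We next show that a proposal in $B^+$ usually precedes $t_1$. Flat states are standard Gaussian, so one of them has $u>a$ with probability at most $\bar\Phi(a)/\alpha_0\le\lambda$. From a state with $u\le a$, the bound on the proposal mean gives

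$$\Pr(u^*>a)\le(20/\Delta)\Pr(a-\Delta\le u^*\le a).$$

At each step, crossing $a$ on the ramp is therefore at most $20\alpha_0/(\alpha\Delta)\le40\lambda$ times as likely as proposing a point of $B^+$. Sum over the steps until either event occurs. With probability $1-O(\lambda)$, a point of $B^+$ is proposed before $t_1$.

**Part 4: the entrance law.** The type of a proposed label (flat, ramp, in $I(e')$, or other) is independent of the proposed $e'$. All decisions of the auxiliary chain depend only on these types, the values of $u$ and the acceptance coins. Given their history, the part of $e'$ orthogonal to $v$ remains standard Gaussian. This includes the first proposal in $B^+$, whose label is uniform on $I(e')$.

When the previous state has $|u|\le M$, the log-density of $u^*$ relative to $N(0,1)$ has slope $O(M^2)$ on $[a-\Delta,a]$. It varies there by $O(\lambda)$. The joint law of the entrance time and point is thus within $O(\lambda)$ of a product law whose second factor is $\gamma(\cdot\mid B^+)$.

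This factor is within $O(\lambda)$ of both $\gamma(\cdot\mid B)$ and $\pi$. The ideal chain accepts the point if it lies in $B$. The strong Markov property and invariance of $\pi$ finish the proof. ∎

### A.7 Proof of Theorem 3

Part (a) follows from Proposition 1 and Lemma 2. The importance-weighted objective is at most the ELBO of sampling-importance-resampling [23], which Lemma 2 covers with $\rho=G=0$.

For part (b), it suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$, and then rescale $\varepsilon$ by an absolute constant. We use the parameters of Lemma 5.

**Part 1: nearly equal cells.** This step is a soft-covering argument in the spirit of [21]. Take any list of $L$ training points, with $M^{43}\le L\le n$. Choose $a_L>1$ so that each slab

$$S_j=\{z'\in\mathbb R^d:a_L-\Delta\le\langle z',v_j\rangle\le a_L\}$$

has Gaussian mass $M^8/L$. Since $n\le2^d$,

$$\sqrt{52\ln M}\le a_L\le\sqrt{2\ln L}+1\le3\sqrt d.$$

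Call $z'$ *crowded* if it lies in more than $(1+\varepsilon)M^8$ slabs. Put $r=\lceil30\varepsilon^{-1}\ln M\rceil$. The hypothesis on $\kappa$ gives $12r\kappa a_L^2\le\varepsilon$.

The Gram matrix of any $r+1$ distinct vectors $v_j$ is within $r\kappa$ of the identity in operator norm. On $[a_L-\Delta,a_L]^{r+1}$, the corresponding Gaussian density is thus at most $e^{2r^2\kappa a_L^2}$ times the standard one. Given $S_i$, the number of other slabs containing $z'$ therefore has $r$th factorial moment at most $M^{8r}e^{2r^2\kappa a_L^2}$. Since $r\le\varepsilon M^8/2$, Markov's inequality gives

$$\gamma(\text{crowded}\mid S_i)\le e^{2r^2\kappa a_L^2}(1+\varepsilon/2)^{-r}\le e^{-r\varepsilon/6}\le\lambda.$$

At each uncrowded $z'$, assign consecutive label intervals of length $\alpha$ in $[2\varepsilon,1)$ to the slabs containing it. Let $B_j$ be the set of latent points assigned to $j$. These cells are disjoint, and

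$$(1-4\varepsilon)/L\le\gamma(B_j)\le1/L.$$

Using an arbitrary interval at crowded points extends $B_j$ to a set $B_j^+$ of the form required in Lemma 5.

**Part 2: Lipschitz encoders.** Take $L=n$, $s'=\min(s,a_n-\sqrt{52\ln M})$ and $a=a_n-s'$. Use the encoder $z=e+(0,s'v_x)$. For $|z'|\le2M$ and $x_1=1$, define

$$\ln p_\theta(x\mid z)=s'\langle z',v_x\rangle-\frac{s'^2}2+\begin{cases}-2M^2&\text{at flat labels},\\\beta(\langle z',v_x\rangle-s')-M^2&\text{at ramp labels}.\end{cases} \tag{9}$$

These functions are affine in $x$ and at most $-M^2/2$, so the constant pixel realizes them. On $B_j$, output $x^{(j)}$ with each pixel flipped with probability $e^{-3M^2}$. Everywhere else, give each point of the face probability $e^{-3M^2}$.

Fix $x=x^{(i)}$. We have $\ln w=\ln p_\theta(x\mid z)-s'\langle z',v_i\rangle+s'^2/2$. This gives the levels and the gradient bound of Lemma 5, with $v=v_i$ and $B=B_i-(0,s'v_i)$.

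The likelihood ratio of the shift varies by at most $e^{s'\Delta}\le e^\lambda$ on the slab. Thus $\gamma(B)\ge(1-2\lambda)\gamma(B^+)$, and $w$ is constant on $B$ up to a factor $e^\lambda$. Finally,

$$Z\ge\frac{1-5\varepsilon}n,\qquad\int_{B^c}w\,d\gamma\le e^{-M^2/2},\qquad\int w^{-1}d\gamma\le e^{5M^3}. \tag{10}$$

Hence $\pi$ is within $O(\lambda)$ of $\gamma(\cdot\mid B)$, as Lemma 5 requires.

**Part 3: denoising encoders.** Put $\ell=\sqrt{10\ln M}$ and

$$L=\min\Big\{n,\ \big\lceil M^{43}\max\big(1,ne^{-(s-\ell-1)_+^2/2}\big)\big\rceil\Big\}.$$

The encoder lists the $L$ indices with the largest scores $\langle y,v_j\rangle$. We claim that, for $x=x^{(i)}$, the list omits $i$ with probability at most $2\lambda$. Assume $L<n$. The score of $i$ is at least $s-\ell$ except with probability $\lambda$. The expected number of other scores this large is at most

$$n\bar\Phi((1-\kappa)s-\ell)\le L/M^{43}.$$

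If $\kappa s\le1$, this inequality follows from the definition of $L$. If $\kappa s>1$, the hypothesis on $\kappa$ makes its left side at most $1$. Markov's inequality proves the claim.

Set $a=a_L$. Use (9) with $s'=0$ on the flat and ramp regions within $|z'|\le2M$. Divide $\{U\ge2\varepsilon\}$ into $n$ sets $Z_j$ of equal mass, and let $Z_0$ be the remaining region. On $Z_j$, $j\ge1$, output $x^{(j)}$ with flip probability $e^{-3M^2}$. On $Z_0$, give each point of the face probability $e^{-3M^2}$. This decoder does not depend on $y$.

Given $y$, the encoder builds the cells of Part 1 for its list. It is the identity on the flat and ramp regions. It transports $\gamma(\cdot\mid B_j)$ to $\gamma(\cdot\mid Z_j)$ for each listed $j$, and the normalized Gaussian on the rest to $\gamma(\cdot\mid Z_0)$. Such measurable maps exist because the measures have no atoms. On $B_j$,

$$w=p_\theta(x\mid z)\,\gamma(Z_j)/\gamma(B_j),$$

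and the ratio of masses lies in $[1/(2n),2]$. The corresponding ratio on the rest lies in $[\varepsilon/2,1]$.

Whenever $i$ is listed, the hypotheses of Lemma 5 and the bounds (10) hold with $B=B_i$. The last bound in (10) holds for every list.

**Part 4: conclusion.** Write $A=G+\sqrt{2\tau\ln T}$. In both constructions, the hypothesis on $R$ gives

$$a\le\big(A-\tfrac C2\sqrt{\tau\ln M}\big)_++11\sqrt{\ln M}.$$

This is immediate in Part 2. In Part 3 it follows from $a_L\le\sqrt{2\ln L}+1$ and the triangle inequality in the plane, which gives

$$2\ln n\le(s-\ell-1)_+^2+\big(A-\tfrac C2\sqrt{\tau\ln M}\big)_+^2.$$

Since $T\ge M^C$, we obtain $(a-G)_+/\sqrt\tau\le\sqrt{2\ln T}-10\sqrt{\ln M}$, and hence $T\ge T_0$.

Apply Lemmas 5 and 3 with $V=5M^3$, using the bound $-V$ if the list omits $i$. This gives

$$\mathcal L(x^{(i)})\ge\ln\frac{1-5\varepsilon}n-O(\lambda M^3)=-\ln n-O(\varepsilon).$$

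The assertion about maximizers follows from (2).

For the importance-weighted objective, use the same construction with $\rho=G=0$. Then $T\gamma(B)\ge\frac12T\alpha\Delta\varphi(a)\ge M^{13}$. By Chebyshev's inequality, at least $(1-\varepsilon)T\gamma(B)$ samples lie in $B$, except with probability $M^{-11}$. The average weight is then at least $(1-O(\varepsilon))/n$.

On the exceptional event, bound the logarithm of the average weight below by the average of $\ln w$, whose $L^2$ norm is $O(M^3)$. By Cauchy–Schwarz this costs $O(M^{-5/2})$. Lists that omit $i$ cost $O(\lambda M^3)$, as before. ∎

### A.8 Proof of Corollary 1

Fix a small $\varepsilon$. Then $M=n^{o(1)}$, so the margins in Theorem 3 are $o(\sqrt{\ln n})$.

**Part 1: $r>1$.** Condition on the mixture components of the samples. Hoeffding's inequality shows that, with probability tending to one, the dataset is $\kappa$-incoherent with

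$$\kappa=(\ln n)^{-2}+\sqrt{6\ln n/d}=o\big(1/(\ln M\ln n)\big).$$

Theorem 3(b) applies for every fixed $\varepsilon$, so $\mathrm{KL}(\hat p\|p_\theta)\to0$. Every atom of $p^*$ has mass at most $2^{-d}e^{d/\ln n}$. The training set therefore has vanishing $p^*$-mass, and $\mathrm{TV}(p_\theta,p^*)\to1$.

**Part 2: $r<1$.** Let $p^*$ have $K$ components. Mix their weights with the uniform weights in proportion $\varepsilon$, and resample each pixel uniformly with probability $\varepsilon/d$. The resulting mixture satisfies $p^\circ\ge(1-\varepsilon)^2p^*$. Each component gives every point probability at least $(\varepsilon/2d)^d$.

Use the prior encoder and let the label $U$ select the component. The ideal chain is an independence sampler with $\pi\le(K/\varepsilon)\gamma$. Its distance from $\pi$ is at most $(1-\varepsilon/K)^T$ [24]. Lemmas 4 and 3, with $\vartheta$ sufficiently small, give $\mathcal L(x)\ge\ln p^\circ(x)-o(1)$ uniformly in $x$. By Hoeffding's inequality, with probability tending to one,

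$$\sup\hat{\mathcal L}\ge\mathbb E_{p^*}\ln p^*(x)-O(\varepsilon).$$

Theorem 3(a) now shows that, with probability $1-\varepsilon-o(1)$, every $o(1)$-maximizer satisfies

$$\mathrm{KL}\Big(p^*\,\Big\|\,\frac{p_\theta+\varepsilon2^{-d}}{1+\varepsilon}\Big)=O(\varepsilon).$$

Apply Pinsker's inequality and let $\varepsilon\to0$. ∎
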